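\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\EXP}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\PROB}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\AREA}{\mathcal{A}}
\newcommand{\inlaw}{\stackrel{\mathcal L}{=}}
\newcommand{\isdef}{\stackrel{\rm def}{=}}
\newcommand{\pf}{\noindent\textsc{proof.} }

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{The beta inside the betaized Meixner-Morris distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The betaized Meixner-Morris distribution is the law of one of two
independent Meixner-Morris summands given their sum $s$. We show that it
is the law of $sB+Z$, with $B$ beta and the pair $(B,Z)$ not depending on
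$s$, if and only if the shape parameters add up to at least one. The
construction is explicit, and it extends to any number of summands and to
Meixner bridges. We also prove, without moment assumptions, that the only
other independent summands with such a random affine representation are
the normal and the gamma. This is a common extension of the theorems of
Kac-Bernstein and Lukacs.
\end{abstract}

\maketitle

\section{Introduction}

Consider independent observations $Y_1,\ldots,Y_k$, $k\ge2$, from the
Meixner-Morris (or \textsc{nef-ghs}) family, with known shape parameters
$n_i>0$ and a common parameter $\lambda\in\RR$. Thus $Y_i$ has density
$f_{n_i,\lambda}$, where
$$
f_{\rho,\lambda}(x)=(1+\lambda^2)^{-\rho/2}e^{x\arctan\lambda}f_\rho(x),
\qquad
f_\rho(x)=\frac{2^{\rho-2}}{\pi\Gamma(\rho)}
\left|\Gamma\left(\frac{\rho+ix}{2}\right)\right|^2 .
$$
The characteristic function of $f_{\rho,\lambda}$ is
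\begin{equation}\label{cf}
(\cosh t-i\lambda\sinh t)^{-\rho}
\end{equation}
(Harkness and Harkness, 1968; Morris, 1982). Put $n=\sum_i n_i$ and
$S=\sum_i Y_i$. The sum has density $f_{n,\lambda}$ and is sufficient for
$\lambda$. Given $S=s$, the sample has a law $K_s$ on the hyperplane
$\sum_i x_i=s$, under which the first $k-1$ coordinates have density
$$
\frac{f_{n_1}(x_1)\cdots f_{n_k}(x_k)}{f_n(s)},
\qquad x_k=s-x_1-\cdots-x_{k-1}.
$$
By Scheff\'e's lemma, $K_s$ is weakly continuous in $(s,n_1,\ldots,n_k)$.

For $k=2$ and $(n_1,n_2)=(a,b)$, Devroye and Hill (2025) call the law of
the first coordinate the betaized Meixner-Morris distribution, and they
give rejection algorithms for it when $a,b\ge1$. The name alludes to
gamma summands, for which the conditional law is that of $sB$, with $B$
beta$(a,b)$. We ask whether there is more to the name than an analogy:
does the betaized distribution contain an actual beta variable? There is a
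hint in its mean and variance, which can be written as
\begin{equation}\label{moments}
\frac{as}{n}=s\,\EXP\{B\},
\qquad
\frac{ab}{n^2}\,\frac{s^2+n^2}{n+1}=s^2\,\Var\{B\}+\frac{ab}{n+1}.
\end{equation}
These would be the moments of $sB$ plus a noise that does not depend
on $s$.

We say that independent random variables $Y_1,\ldots,Y_k$ with sum $S$
\emph{split affinely} if there is a pair $(D,Z)$ of random vectors in
$\RR^k$ such that, for almost every $s$ under the law of $S$,
$$
sD+Z \ \text{ has the conditional law of $(Y_1,\ldots,Y_k)$ given $S=s$.}
$$
The vectors $D$ and $Z$ may be dependent, and no sign or moment condition
is placed on them. One draw of $(D,Z)$ then provides a conditional sample
for all values of the sum at once. Normal summands split affinely with a
constant $D$, and gamma summands with $Z=0$. The classical converses
concern $k=2$. Kac (1939) and Bernstein (1941) showed that
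$D=(1/2,1/2)$ forces normality, and Lukacs (1955) showed that for positive
summands, $Z=0$ forces gamma laws.

The first two conditional moments in the Meixner-Morris family are well
understood. Laha and Lukacs (1960) determined the laws of finite variance
for which they are linear and quadratic in $s$. Bryc and Weso{\l}owski
(2009) studied the corresponding bridges as quadratic harnesses, and Holtz
(2026) discusses the betaized law as the weight of the continuous Hahn
polynomials. The moments do not settle our question, since
\eqref{moments} holds for all $a,b>0$ and the answer turns out to depend
on $a+b$. We have not seen the question raised before. We prove the
following.

\begin{enumerate}
\item[(i)] If $n\ge1$, then Meixner-Morris summands split affinely,
however small the individual $n_i$ are. The slope $D$ is Dirichlet, and
$Z$ is built from L\'evy areas. For $n>1$, the same construction yields an
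independent Pearson IV variable (Theorem \ref{main}).
\item[(ii)] For two summands, the law of $(D,Z)$ is unique and has a
closed form (Theorem \ref{two}).
\item[(iii)] If $n<1$, there is no affine splitting. In fact, $K_s$
increases stochastically with $s$ if and only if $n\ge1$
(Theorem \ref{threshold}).
\item[(iv)] Normal summands, gamma summands and Meixner-Morris summands
with $n\ge1$ are the only nondegenerate ones that split affinely
(Theorem \ref{char}).
\end{enumerate}
Section \ref{apps} applies these results to L\'evy bridges and to an
exchange model.

\section{L\'evy's area and the Meixner-Morris distribution}

We write $G_\rho$ for a gamma$(\rho)$ random variable, with $G_0=0$, and
set
$$
L(t)\isdef\frac{t}{\sinh t}.
$$
For $\rho,r\ge0$, let $\AREA(\rho,r)$ be the symmetric law with
characteristic function
$$
\psi_{\rho,r}(t)=L(t)^\rho\,e^{-r(t\coth t-1)} .
$$
To see that this law exists, let $N$ be standard normal, let
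$N_1,N_2,\ldots$ be Poisson$(2r)$, all independent, and use gamma
variables that are independent given these to form
\begin{equation}\label{series}
\frac{N}{\pi}\sqrt{2\sum_{j=1}^\infty\frac{G_{\rho+N_j}}{j^2}} .
\end{equation}
The series has finite mean. With $z_j=t^2/(\pi j)^2$, the characteristic
function of \eqref{series} is
$$
\prod_{j\ge1}\EXP\left\{(1+z_j)^{-\rho-N_j}\right\}
=\prod_{j\ge1}(1+z_j)^{-\rho}\exp\left(-\frac{2rz_j}{1+z_j}\right).
$$
This equals $\psi_{\rho,r}(t)$, because $\prod_j(1+z_j)=1/L(t)$ and
$\sum_j2z_j/(1+z_j)=t\coth t-1$.

These laws are classical. By L\'evy (1951), $\AREA(1,r)$ is the law of
$\int_0^1(W_1\,dW_2-W_2\,dW_1)$ for a planar Brownian motion $W$ with
$|W(1)|^2=2r$. For other values of $\rho$, see Pitman and Yor (2003). The
law $\AREA(1,0)$ is that of $\pi^{-1}\log(U/(1-U))$, with $U$ uniform on
$[0,1]$. We use L\'evy's formula in the following form, in which the
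parameter $\lambda$ enters linearly.

\begin{lemma}\label{area}
Let $\rho>0$, and given $G_\rho$, let $A$ have law $\AREA(\rho,G_\rho)$.
For every $\lambda\in\RR$, $A+\lambda G_\rho$ has density
$f_{\rho,\lambda}$.
\end{lemma}

\pf The characteristic function of $A+\lambda G_\rho$ is
$$
L(t)^\rho\,\EXP\left\{e^{-G_\rho(t\coth t-1-i\lambda t)}\right\}
=L(t)^\rho(t\coth t-i\lambda t)^{-\rho},
$$
which is \eqref{cf}. $\square$

\section{The affine representation}

Assume that $n\ge1$. The construction has three steps, none of which
involves $s$.
\begin{enumerate}
\item[(i)] Let $D=(D_1,\ldots,D_k)$ be Dirichlet$(n_1,\ldots,n_k)$, and
let $R$ be an independent gamma$(n-1)$ variable.
\item[(ii)] Given $(D,R)$, let $A_1,\ldots,A_k$ be independent, with $A_i$
of law $\AREA(n_i,RD_i)$. Put $A=(A_1,\ldots,A_k)$ and
$A_\cdot=\sum_iA_i$.
\item[(iii)] Put $Z=A-A_\cdot D$.
\end{enumerate}
Recall that for $\alpha>1/2$, the Pearson IV variable $P_{\alpha,s}$ has
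density proportional to $e^{s\arctan x}(1+x^2)^{-\alpha}$.

\begin{theorem}\label{main}
If $n\ge1$, then for every $s\in\RR$,
$$
X(s)\isdef sD+Z=A+(s-A_\cdot)D
$$
has law $K_s$. If $n>1$, then moreover
$$
\Lambda(s)\isdef\frac{s-A_\cdot}{R}\inlaw P_{n/2,s},
$$
and $\Lambda(s)$ is independent of $X(s)$.
\end{theorem}

\pf Assume first that $n>1$. Let $G=(G_{n_1},\ldots,G_{n_k})$ have
independent gamma coordinates. Given $G$, let $A'$ have independent
coordinates with laws $\AREA(n_i,G_{n_i})$. Write $G_\cdot$ and
$A'_\cdot$ for the coordinate sums. Take a Borel function $w\ge0$ on
$\RR$ and a continuous function $H\ge0$ of compact support on
$\RR^k\times\RR$. We compute
$$
I=\int_\RR\EXP\left\{w(A'_\cdot+\lambda G_\cdot)\,
H(A'+\lambda G,\lambda)\right\}d\lambda
$$
in two ways.

By Lemma \ref{area}, for each fixed $\lambda$ the vector $A'+\lambda G$ is
distributed as the sample $(Y_1,\ldots,Y_k)$ with parameter $\lambda$.
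Conditioning on its sum gives
\begin{equation}\label{way1}
I=\int_\RR w(s)\left[\iint H(x,\lambda)\,K_s(dx)\,
f_{n,\lambda}(s)\,d\lambda\right]ds .
\end{equation}
Alternatively, we take the integral over $\lambda$ inside the expectation
and substitute $s=A'_\cdot+\lambda G_\cdot$. By Tonelli's theorem,
$$
I=\int_\RR w(s)\,\EXP\left\{\frac1{G_\cdot}\,
H\left(A'+(s-A'_\cdot)\frac{G}{G_\cdot},\
\frac{s-A'_\cdot}{G_\cdot}\right)\right\}ds .
$$
The vector $G/G_\cdot$ is Dirichlet$(n_1,\ldots,n_k)$ and is independent
of $G_\cdot$, which is gamma$(n)$. The weight $1/G_\cdot$ turns the
gamma$(n)$ density into $1/(n-1)$ times the gamma$(n-1)$ density. It
changes neither the law of $G/G_\cdot$ nor the conditional law of $A'$
given $G$. Under the weight $(n-1)/G_\cdot$, the triple
$(G/G_\cdot,G_\cdot,A')$ is therefore distributed as $(D,R,A)$, and
\begin{equation}\label{way2}
I=\int_\RR w(s)\left[\frac{1}{n-1}\,
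\EXP\left\{H(X(s),\Lambda(s))\right\}\right]ds .
\end{equation}
As $w$ is arbitrary, the brackets in \eqref{way1} and \eqref{way2} agree
for almost every $s$. Both are continuous in $s$, so they agree for every
$s$. Hence $(X(s),\Lambda(s))$ has the product law
$$
K_s(dx)\times(n-1)f_n(s)\,
\frac{e^{s\arctan\lambda}}{(1+\lambda^2)^{n/2}}\,d\lambda ,
$$
which proves all the claims for $n>1$.

If $n=1$, replace $n_1$ by $n_1+\varepsilon$ and let
$\varepsilon\downarrow0$. The pair $(D,R)$ converges in law to the pair
for $\varepsilon=0$, in which $R=0$. Since $\psi_{\rho,r}(t)$ is bounded
and continuous in $(\rho,r)$, the joint characteristic function of
$(D,A)$ converges as well. Thus $X(s)$ converges in law, and the weak
continuity of $K_s$ finishes the proof. $\square$

\begin{remark}
\textsc{conditional monte carlo.} The idea of fixing the random input of
a simulation, and tuning the parameter until the sufficient statistic hits
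its observed value, is due to Engen and Lilleg{\aa}rd (1997). Lindqvist
and Taraldsen (2005) showed that the output must in general be reweighted,
and the double computation of $I$ is their argument. In general, the weight
depends on $s$. With Lemma \ref{area} and a flat measure on $\lambda$, it
is $1/G_\cdot$ for all $s$, and it can be absorbed by lowering one gamma
parameter from $n$ to $n-1$.
\end{remark}

\begin{remark}
\textsc{the pearson iv distribution.} The variable $\Lambda(s)$ is a draw
from the posterior of $\lambda$ under a flat prior, which is proper
exactly when $n>1$. An affine representation of the Pearson IV law alone
is already known, in terms of Brownian perpetuities (Paulsen, 1993; Baldi,
Casadio Tarabusi, Fig\`a-Talamanca and Yor, 2001). Theorem \ref{main}
obtains it together with the betaized law, from the same random variables.
\end{remark}

\section{Two summands}

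For $k=2$, we keep only the first coordinates and denote them by $B$ and
$Z$.

\begin{theorem}\label{two}
Let $a,b>0$ with $a+b\ge1$. There is exactly one law for a pair $(B,Z)$
such that $sB+Z$ is betaized Meixner-Morris with parameters $a,b,s$ for
all $s$. Under this law, $B$ is beta$(a,b)$, and
\begin{equation}\label{phi}
\EXP\left\{e^{itZ}\mid B=u\right\}
=\Phi_u(t)\isdef L(t)^{a+b-1}L(ut)^{1-a}L((1-u)t)^{1-b}.
\end{equation}
\end{theorem}

\pf The laws of $sB+Z$ determine the characteristic function of $(B,Z)$
at the points $(st,t)$. These are dense in the plane, which proves
uniqueness. In Theorem \ref{main}, we have $Z=(1-B)A_1-BA_2$. With
$v=1-u$,
$$
\EXP\left\{e^{itZ}\mid B=u,R\right\}
=\psi_{a,Ru}(vt)\,\psi_{b,Rv}(ut)
=L(vt)^aL(ut)^b\,e^{-R(\theta-1)},
$$
where
$$
\theta=uvt\,(\coth ut+\coth vt)=\frac{L(ut)L(vt)}{L(t)} .
$$
Since $\EXP\{e^{-R(\theta-1)}\}=\theta^{1-a-b}$, we obtain \eqref{phi}.
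$\square$

\medskip
For $a=b=1$, the noise is independent of $B$, and the betaized variable is
distributed as
$$
sU+\frac1\pi\log\frac{U'}{1-U'},
$$
with $U,U'$ independent and uniform on $[0,1]$. For all $a+b\ge1$, the
noise is symmetric given $B$, so its variance is the term $ab/(n+1)$ in
\eqref{moments}.

\begin{remark}
\textsc{what is missing when $a+b<1$.} For $a+b\ge1$, Theorem \ref{two}
gives
\begin{equation}\label{fourier}
\int_\RR e^{itx}\,\frac{f_a(x)f_b(s-x)}{f_{a+b}(s)}\,dx
=\EXP\left\{e^{itsB}\,\Phi_B(t)\right\}.
\end{equation}
Write $|\Gamma((a+ix)/2)|^2$ as $\Gamma((a+ix)/2)\Gamma((a-ix)/2)$, and
likewise in $f_{a+b}$. Both sides are then holomorphic in $a$ on
$\Re a>0$, so \eqref{fourier} holds for all $a,b>0$. As an identity, it
amounts to comparing the classical Mellin-Barnes and Euler integrals for
${}_2F_1$. What Theorem \ref{two} adds is that $\Phi_u$ is a
characteristic function. For $a+b<1$, we multiply \eqref{fourier} by
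$L(t)^{1-a-b}$ and find that a betaized variable $X$ satisfies
$$
X+W_{1-a-b}\inlaw sB+B\,W'_{1-a}+(1-B)\,W''_{1-b},
$$
where $W_\rho,W'_\rho,W''_\rho$ have law $\AREA(\rho,0)$ and the variables
on each side are independent. So the law becomes affine in $s$ after some
noise is added. We show next that it is not affine without it.
\end{remark}

\section{The threshold $n=1$}

Efron (1965) proved that independent variables with log-concave densities
increase stochastically with their sum. The density $f_\rho$ is
log-concave if and only if $\rho\ge1$, a result of Shanbhag for which we
refer to Bar-Lev and Letac (2010, Proposition 4). Efron's theorem thus
covers the case $\min_in_i\ge1$. The exact condition involves only the
total.

\begin{theorem}\label{threshold}
For $k\ge2$ and $n_1,\ldots,n_k>0$, the following are equivalent.
\begin{enumerate}
\item[(i)] $n\ge1$.
\item[(ii)] The Meixner-Morris variables $Y_1,\ldots,Y_k$ split affinely.
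\item[(iii)] $\int\varphi\,dK_s$ is nondecreasing in $s$ for every bounded
Borel $\varphi$ that is nondecreasing in each coordinate.
\item[(iv)] $\int\varphi\,dK_s$ is convex in $s$ for every convex
Lipschitz $\varphi$.
\end{enumerate}
\end{theorem}

\pf By Theorem \ref{main}, (i) implies (ii). It also implies (iii), since
the Dirichlet vector has nonnegative coordinates. Under (ii), $sD+Z$ has
law $K_s$ for almost every $s$, and hence for every $s$ by weak
continuity. As $\varphi(sD+Z)$ is convex in $s$, (iv) follows.

It remains to show that (iii) and (iv) both fail when $n<1$. Put $a=n_1$
and $b=n-a$. Under $K_s$, the first coordinate has density
$g_s(x)=f_a(x)f_b(s-x)/f_n(s)$. Stirling's formula gives
\begin{equation}\label{stirling}
f_\rho(x)\sim\frac{|x|^{\rho-1}}{\Gamma(\rho)}\,e^{-\pi|x|/2}
\qquad\text{as }|x|\to\infty .
\end{equation}
Therefore, for fixed $s$,
$$
\lim_{x\to\infty}\frac{g_s(x)}{g_0(x)}
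=h(s)\isdef\frac{f_n(0)\,e^{\pi s/2}}{f_n(s)} .
$$
It follows that
\begin{equation}\label{ratios}
h(s)=\lim_{u\to\infty}
\frac{\int_u^\infty g_s(x)\,dx}{\int_u^\infty g_0(x)\,dx}
=\lim_{u\to\infty}
\frac{\int(x-u)_+\,g_s(x)\,dx}{\int(x-u)_+\,g_0(x)\,dx}.
\end{equation}
So (iii) would make $h$ nondecreasing, and (iv) would make it convex.
However, by \eqref{stirling},
$$
h(s)\sim f_n(0)\,\Gamma(n)\,|s|^{1-n}\qquad\text{as }s\to-\infty .
$$
For $0<n<1$ this tends to infinity, so $h$ is not nondecreasing. It is
also $o(|s|)$. A convex function on $\RR$ that is $o(|s|)$ at $-\infty$ is
nondecreasing, so $h$ is not convex either. $\square$

\section{Affine splitting forces finite moments}

We now drop all distributional assumptions. Let $X$ and $Y$ be independent
nondegenerate random variables that split affinely, and let $S=X+Y$. We
can realize them as
\begin{equation}\label{split}
X=BS+Z,\qquad Y=(1-B)S-Z,
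\end{equation}
with $(B,Z)$ independent of $S$. The next proof bounds a tail by the
square of a tail, a device familiar from Fernique's theorem. The case in
which $B$ only takes the values $0$ and $1$ needs a separate argument.

\begin{lemma}\label{tails}
Under \eqref{split}, $X$, $Y$, $B$ and $Z$ have finite moments of all
orders.
\end{lemma}

\pf Let $q(x)=\PROB\{|S|>x\}$. Take $M$ so large that each of the events
$|X|\le M$, $|Y|\le M$ and $|S|\le M$ has probability at least $1/2$. We
may enlarge $M$ below. By independence, $\PROB\{|X|>x\}\le2q(x-M)$, and
the same bound holds for $Y$. Thus
\begin{equation}\label{square}
\PROB\{|X|>x,\ |Y|>x\}\le4q(x-M)^2 .
\end{equation}
We claim that there are constants $C,\kappa>1$ such that
\begin{equation}\label{recursion}
q(\kappa x)\le Cq(x)^2\qquad\text{for all large }x .
\end{equation}

Suppose first that $\PROB\{B\notin\{0,1\}\}>0$. Choose
$\varepsilon\in(0,1)$ and $M$ such that the event
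$$
\{|B|\ge2\varepsilon,\ |1-B|\ge2\varepsilon,\ |Z|\le M\}
$$
has probability $c>0$. If it occurs and $|S|>x\ge M/\varepsilon$, then
$|X|$ and $|Y|$ both exceed $\varepsilon x$. By \eqref{square},
$cq(x)\le4q(\varepsilon x-M)^2$, and \eqref{recursion} follows.

Suppose next that $B\in\{0,1\}$ almost surely, and that both values have
positive probability. Choose $M$ and $c>0$ such that
$\PROB\{B=j,|Z|\le M\}\ge c$ for $j=0,1$. We have $X=S+Z$ when $B=1$, and
$Y=S-Z$ when $B=0$. Hence $\PROB\{X>x\}$ and $\PROB\{Y>x\}$ are both at
least $c\,\PROB\{S>x+M\}$. On the other hand, $Z$ always equals $X$ or
$-Y$. So if $X>x$ and $Y>x$, then $|Z|>x$ and $S>2x$. Using the
independence of $X$ and $Y$, and that of $Z$ and $S$, we get
$$
c^2\,\PROB\{S>x+M\}^2\le\PROB\{X>x,\ Y>x\}
\le\PROB\{|Z|>x\}\,\PROB\{S>2x\}.
$$
For $x\ge M$, this gives $c^2\,\PROB\{S>x+M\}\le\PROB\{|Z|>x\}$. The same
argument applies to $-S$, and therefore
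$$
c^2q(x+M)\le2\,\PROB\{|Z|>x\}.
$$
Finally, if $|Z|>x$ and $|S|\le M$, then $|X|$ and $|Y|$ both exceed
$x-M$. By \eqref{square}, $\PROB\{|Z|>x\}\le8q(x-2M)^2$. Thus
$q(x+M)\le16c^{-2}q(x-2M)^2$, and \eqref{recursion} follows again.

The remaining cases, $B\equiv0$ and $B\equiv1$, cannot occur. If
$B\equiv0$, then $X=Z$ is independent of $S$, and $Y=S-X$. The
characteristic functions then satisfy
$|\phi_Y|=|\phi_S||\phi_X|=|\phi_Y||\phi_X|^2$. So $|\phi_X|=1$ near the
origin, and $X$ is degenerate. The case $B\equiv1$ is symmetric.

Now pick a large $x_0$ with $Cq(x_0)\le1/2$. Iterating \eqref{recursion}
gives $Cq(\kappa^jx_0)\le2^{-2^j}$ for all $j\ge0$. Hence $S$ has moments
of all orders, and so do $X$ and $Y$. Since $S$ is nondegenerate, for each
$\ell\ge1$ there are two distinct values of $s$ with
$\EXP\{|sB+Z|^\ell\}<\infty$. Thus $B$ and $Z$ have finite moments too.
$\square$

\section{A characterization of the normal, gamma and Meixner-Morris laws}

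\begin{theorem}\label{char}
Independent nondegenerate random variables $Y_1,\ldots,Y_k$, $k\ge2$,
split affinely if and only if, after a shift of each variable and
multiplication by a common nonzero constant, one of the following holds.
\begin{enumerate}
\item[(i)] The $Y_i$ are normal, with arbitrary variances.
\item[(ii)] The $Y_i$ are gamma$(n_i)$, with arbitrary $n_i>0$.
\item[(iii)] The $Y_i$ have densities $f_{n_i,\lambda}$, with a common
$\lambda\in\RR$ and with $n_1+\cdots+n_k\ge1$.
\end{enumerate}
\end{theorem}

\pf Shifts and a common change of scale preserve affine splitting. In case
(i), take $D_i=\Var\{Y_i\}/\Var\{S\}$ and $Z=(Y_1,\ldots,Y_k)-SD$. In case
(ii), take $D$ Dirichlet and $Z=0$. Case (iii) is Theorem \ref{main}.

For the converse, fix $i$, and put $X=Y_i$ and $Y=S-Y_i$. This pair splits
affinely, so we can use \eqref{split} and Lemma \ref{tails}. We may assume
that all variables $Y_j$ are centered, and then $\EXP\{Z\}=0$. We first
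derive a differential equation, following Laha and Lukacs (1960). For
$W\in\{X,S\}$ and $t$ near $0$, define
$$
m_W(t)=\frac{\EXP\{We^{itW}\}}{\phi_W(t)},\qquad
v_W(t)=\frac{\EXP\{W^2e^{itW}\}}{\phi_W(t)}-m_W(t)^2 .
$$
Then $\phi_W'=im_W\phi_W$ and $m_W'=iv_W$. Write $m=m_S$, $v=v_S$ and
$p=\EXP\{B\}$.

We compute $\EXP\{Xe^{itS}\}$ once from the independence of $X$ and $Y$,
and once from \eqref{split}. This gives $m_X=pm$. Consequently,
$v_X=pv$, $p=\Var\{X\}/\Var\{S\}\in(0,1)$, and
\begin{equation}\label{power}
\phi_X=\phi_S^{\,p}\qquad\text{near }0 .
\end{equation}
The same two computations for $\EXP\{X^2e^{itS}\}$ give
$$
pv+p^2m^2=\EXP\{B^2\}(v+m^2)+2\,\EXP\{BZ\}\,m+\EXP\{Z^2\}.
$$
With $\delta=\EXP\{B(1-B)\}$, this reads
$$
\delta v=Q(m),
$$
where $Q$ is the polynomial of degree at most two given, for real $y$, by
$Q(y)=\Var\{yB+Z\}$.

Suppose that $\delta=0$. Since $m'(0)\ne0$, the function $m$ takes
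infinitely many values, so $Q$ vanishes identically. Then $B\equiv p$ and
$\delta=p(1-p)>0$, a contradiction. As $\delta\,\Var\{S\}=Q(0)\ge0$, we
conclude that $\delta>0$. Therefore
\begin{equation}\label{ode}
m'=iV(m),\qquad m(0)=0,
\end{equation}
where $V=Q/\delta$ satisfies $V(0)>0$ and is \emph{nonnegative on the
whole real line}. This last property excludes the Poisson, binomial and
negative binomial solutions of Laha and Lukacs. It leaves three forms:
$$
V(y)=c^2,\qquad V(y)=\frac{(y+nc)^2}{n},\qquad
V(y)=nc^2+\frac{(y+nc\lambda)^2}{n},
$$
with $c\ne0$, $n>0$ and $\lambda\in\RR$. Direct differentiation shows that
\eqref{ode} is satisfied, respectively, by the functions $m$ of
$$
cN,\qquad c(G_n-n),\qquad c(M_{n,\lambda}-n\lambda),
$$
where $N$ is standard normal and $M_{n,\lambda}$ has density
$f_{n,\lambda}$. The solution of \eqref{ode} is locally unique, so
$\phi_S$ agrees near $0$ with the characteristic function of one of these
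three variables. Their laws have exponential moments, and so are determined
by the characteristic function near $0$. This identifies $S$.

Fix one such description of $S$. By \eqref{power}, applied for each $i$,
the variable $Y_i$ is of the same type with the same $c$ and $\lambda$. In
the last two cases its shape parameter is $n_i=n\Var\{Y_i\}/\Var\{S\}$,
and these add up to $n$. In the Meixner-Morris case, Theorem
\ref{threshold} forces $n\ge1$. $\square$

\section{Bridges and exchange models}\label{apps}

The Meixner process is the L\'evy process whose value at time $t$ has
density $f_{t,\lambda}$. Its bridge over $[0,n]$ from $0$ to $s$ has
increments with law $K_s$ along every partition of $[0,n]$. Brownian and
gamma bridges are affine in their endpoint, a parallel explored by
\'Emery and Yor (2004). Because Theorem \ref{main} allows arbitrarily
small $n_i$, it supplies a third example.

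The laws $\AREA(t,0)$ and $\AREA(0,t)$, $t\ge0$, form convolution
semigroups. Let $\xi$ and $\zeta$ be the corresponding L\'evy processes,
let $\gamma$ be a standard gamma process, and let $R$ be gamma$(n-1)$, all
independent.

\begin{corollary}
Let $n\ge1$, and put $D_t=\gamma_t/\gamma_n$ and
$A_t=\xi_t+\zeta_{RD_t}$. For every $s$, the process
$$
A_t+(s-A_n)D_t,\qquad0\le t\le n,
$$
is a Meixner bridge from $0$ to $s$. Conversely, suppose that the bridges
of a given length of a nondeterministic L\'evy process can be written as
$sD_t+Z_t$, with $(D,Z)$ not depending on the endpoint $s$. Then, up to a
drift and changes of scale in time and space, they are Brownian bridges,
gamma bridges, or Meixner bridges of length at least one.
\end{corollary}

\pf Along any partition, the increments of $D$ and $A$ are distributed as
in the construction for Theorem \ref{main}. This proves the first claim.
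For the converse, apply Theorem \ref{char} to the increments over the two
halves of the interval. The law of one increment determines the law of a
L\'evy process. $\square$

\medskip
Franceschini, Gon\c{c}alves, Hayashi and Sasada (2026) introduced the
\textsc{ghs} model on the cycle, and derived its hydrodynamic limit by a
method that avoids attractiveness. We define it on any finite graph with
at least one edge. Each vertex $x$ carries a real number $\eta_x$. At rate
one, each edge $\{x,y\}$ replaces $(\eta_x,\eta_y)$ by a draw from
$K_{\eta_x+\eta_y}$ with $n_1=n_2=r$. The model is called attractive if
its semigroup preserves the coordinatewise stochastic order. In the
\textsc{kmp} model with parameter $r$, an edge instead divides its total in
the proportions $B$ and $1-B$, with $B$ beta$(r,r)$. Kipnis, Marchioro and
Presutti (1982) introduced the case $r=1$.

\begin{corollary}
The \textsc{ghs} model is attractive if and only if $r\ge1/2$. In that
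case, the processes started from all initial states can be coupled so that
the difference of any two of them evolves as the \textsc{kmp} model with
parameter $r$.
\end{corollary}

\pf Let $r\ge1/2$. Use the same clocks in all copies, and at each update
use the same pair $(B,Z)$ from Theorem \ref{two}. The noise $Z$ cancels
from every difference, which therefore follows the \textsc{kmp} rule. That
rule preserves nonnegativity, so the model is attractive.

Conversely, fix a vertex $x$ of degree $d\ge1$. Start from the state that
equals $0$ at $x$ and $s$ elsewhere. For $u>0$, as $t\downarrow0$,
$$
\PROB\{\eta_x(t)>u\}=d\,t\int_u^\infty g_s(y)\,dy+O(t^2),
$$
with $g_s$ as in the proof of Theorem \ref{threshold} and $a=b=r$.
Attractiveness makes this integral nondecreasing in $s$. By
\eqref{ratios}, $h$ is then nondecreasing, which we saw to be false for
$2r<1$. $\square$

\section{Conclusion}

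A betaized Meixner-Morris variable is a beta variable times $s$, plus a
noise that does not depend on $s$, exactly when $a+b\ge1$. The same
threshold governs any number of summands, and it also decides stochastic
monotonicity in the sum. Letting the slope and the intercept both be random
adds precisely this one family to the normal and gamma laws of
Kac-Bernstein and Lukacs. Theorem \ref{main} is an identity in law that
involves the infinite series \eqref{series}, and we make no claim here
about the cost of sampling from it. We have proved uniqueness of the law of
$(D,Z)$ only for two summands.

\end{document}
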